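# Wilks' Theorem without a Model: Likelihood Ratios of Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a response and $k$ covariates, and add $m$ covariates consisting of independent Gaussian noise. We show that in probit, tobit, interval-censored and rank regression the likelihood ratio statistic exceeds any level up to the current deviance at least as often as a $\chi^2_m$ variable does. This holds at every sample size and for all data with finite maximized likelihood. A matching upper bound shows that, for probit regression and fixed $m$, the statistic tends to $\chi^2_m$ uniformly over all responses and designs when the deviance divided by $k+1$ tends to infinity. For one Gaussian covariate in logistic or Huber regression we bound the relative error of the chi-squared tail approximation in terms of observed quantities. In logistic regression this gives a rescaled chi-squared limit for arbitrary designs, provided the fit exists, $\limsup k/n<1$ and the fitted logits are tight.

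## 1 Introduction

The likelihood ratio test is usually justified by assuming a model for the data and letting the sample size $n$ grow. Davies (2016) gives it a different meaning. The response and the $k$ covariates already chosen are held fixed. A *Gaussian covariate* $Z$, that is, a vector of $n$ independent $N(0,1)$ variables, is added and all coefficients are refitted. Write $\Lambda$ for twice the gain in log-likelihood, or twice the reduction in loss. If the best of $q$ real candidates achieves the value $t$, its $p$-value is the probability that one of $q$ Gaussian covariates does as well:
$$p=1-\bigl(1-P(\Lambda\ge t)\bigr)^q. \tag{1}$$

For least squares, a result of Dümbgen in that paper says that $e^{-\Lambda/n}$ has the $\mathrm{Beta}((n-k-1)/2,1/2)$ distribution. For $M$-regression and logistic regression Davies uses chi-squared approximations derived from a Taylor expansion, as do Davies and Dümbgen (2022). No error bound is given. A bound suited to the method must not rely on a model for the data. It must also control the relative error, since (1) depends on probabilities of order $1/q$.

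Our main result is an exact inequality. Consider any likelihood in which a latent normal vector is observed to lie in a convex set. Let $D$ be the current deviance and $\Lambda_m$ the statistic for $m$ independent Gaussian covariates. If the current maximized likelihood is finite, then
$$P(\Lambda_m\ge t)\ \ge\ P(\chi^2_m\ge t),\qquad 0\le t\le D. \tag{2}$$
The range of $t$ cannot be enlarged because $\Lambda_m\le D$. There is no condition on $n$, $k$ or the design, and the maximum likelihood estimate need not exist. Thus the chi-squared $p$-value is never larger than the exact one. Among symmetric links with a mild curvature condition, only the probit link has this property.

We then bound the excess in (2). For probit regression the relative error is small when $k+1$ is small compared with $D$, and the bound does not involve $n$. The same method gives error bounds for Davies' formulae for logistic and Huber regression, and a corrected logistic formula when $k$ is proportional to $n$.

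The closest earlier work is that of Sur, Chen and Candès (2019). For Gaussian designs, a response independent of the design and $k/n\to\kappa\in(0,1/2)$, they show that the logistic and probit statistics tend to an inflated chi-squared distribution. Sur and Candès (2019) and Zhao, Sur and Candès (2022) allow a logistic signal and correlated Gaussian covariates. For probit regression, (2) shows that this anti-conservativeness is present at every sample size and conditionally on the data.

Portnoy (1988) and Spokoiny (2012) prove Wilks theorems in growing dimension under conditions on the distribution of the data. Chardon, Pathak and Zhivotovskiy (2026) allow any design in a correctly specified logistic model and determine the worst-case quantiles up to constant factors. The exact comparisons known to us concern particular distributions, such as Student's (Wallace, 1959) and the binomial (Zubkov and Serov, 2013). Wallace's bound implies (2) for least squares.

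All our results require the added covariate to be Gaussian. The constants in the error bounds are absolute but are not evaluated, and $L_1$ regression is not treated.

Section 2.1 proves (2), Section 2.2 the upper bound, and Section 2.3 the bounds for other losses. Section 3 contains the consequences. One lemma is proved in the appendix.

Throughout, $\gamma$ and $\varphi$ are the standard Gaussian measure and density, $\Phi$ is the normal distribution function, and $Q(t)=P(\chi_1^2\ge t)$. The letters $c,C$ denote positive absolute constants, and $\Delta$ is the Laplacian. We use three known results.

* Marginals of log-concave functions are log-concave (Prékopa, 1973).
* For non-empty closed convex sets $E_0,E_1$ and $0<\lambda<1$ (Ehrhard, 1983),
$$\Phi^{-1}\gamma(\lambda E_0+(1-\lambda)E_1)\ge\lambda\Phi^{-1}\gamma(E_0)+(1-\lambda)\Phi^{-1}\gamma(E_1).$$
* If $S$ is $\eta$-Lipschitz, then $\operatorname{Var}S(Z)\le\eta^2$ and $Ee^{\lambda(S(Z)-ES(Z))}\le e^{\lambda^2\eta^2/2}$ for all real $\lambda$ (Boucheron, Lugosi and Massart, 2013).

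## 2 Gaussian covariates and the chi-squared distribution

### 2.1 Probit and censored regression

Let the response be a non-empty convex set $A\subset\mathbb R^n$ which is open in its affine hull. Let $\mu$ be Lebesgue measure on $A$ within that hull, or a unit mass if $A$ is a point. The likelihood of a mean vector $x$ and a scale $s>0$ is
$$\ell(x,s)=\int s^{-n}\varphi\bigl((u-x)/s\bigr)\,\mu(du).$$
A single point gives least squares. For responses $y_i=\pm1$, the orthant $\{u:y_iu_i>0\text{ for all }i\}$ gives the probit likelihood $\prod_i\Phi(y_ix_i/s)$. Products of points and intervals give tobit and interval-censored regression. The cone of vectors with prescribed ranks gives the rank likelihood.

The function $\ell$ is log-concave in $x$, and
$$E\,\ell(x+bZ,s)=\ell\bigl(x,\sqrt{s^2+b^2}\bigr). \tag{3}$$
Let $V$ be the span of the chosen covariates and $k=\dim V$. Put
$$L(V)=\sup_{v\in V,\ s>0}\ell(v,s),$$
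and assume $L(V)<\infty$. If $A$ is open this is automatic, and the deviance is $D=-2\log L(V)$. If $A$ has lower dimension the saturated likelihood is infinite, and we put $D=\infty$. Finally let
$$\Lambda_m=2\log\frac{L(V+\operatorname{span}(Z_1,\dots,Z_m))}{L(V)},\qquad \Lambda=\Lambda_1.$$

**Theorem 2.1.** *Inequality (2) holds for all such $A$ and $V$ and all $m\ge1$.*

*Proof.* First let $m=1$ and $D>0$. Fix $a>0$ and $\delta$ with $0<\delta<a^2<D$. Choose $v\in V$ and $s>0$ with $\ell(v,s)>e^{-\delta/2}L(V)$. We shall find a convex set $E$ such that
$$0\notin E,\qquad \gamma(E)\ge\Phi(-a),\qquad \Lambda\ge a^2-\delta\ \text{ whenever }Z\in E. \tag{4}$$
The sets $E$ and $-E$ are then disjoint, and $\Lambda$ is even in $Z$. Hence $P(\Lambda\ge a^2-\delta)\ge2\Phi(-a)$. Letting $\delta\downarrow0$ and $a^2\uparrow t$ gives (2).

Put $A'=(A-v)/s$. If $\gamma(A')\ge\Phi(-a)$, then $A$ is open and we take $E=A'$. A subspace that meets an open $A$ has maximized likelihood one. So $0\notin A'$ because $D>0$, and $\Lambda=D$ on $A'$.

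Suppose then that $\gamma(A')<\Phi(-a)$. For $0\le r<1$ define
$$M_r(z)=\frac{\ell\bigl(v+srz,\ s\sqrt{1-r^2}\bigr)}{\ell(v,s)}.$$
This function is positive, continuous and log-concave, and $EM_r(Z)=1$ by (3). Let
$$g_r(u)=\sup\{y:\ \gamma(\log M_r\ge y)\ge\Phi(-u)\},\qquad u\in\mathbb R.$$
The supremum is finite and attained, and $g_r$ is non-decreasing. If $\xi$ is $N(0,1)$, then $g_r(\xi)$ has the law of $\log M_r(Z)$.

The function $g_r$ is also concave, a consequence of Ehrhard's inequality exploited by Paouris and Valettas (2018). Indeed, the convex sets $E_j=\{\log M_r\ge g_r(u_j)\}$ satisfy $\Phi^{-1}\gamma(E_j)\ge-u_j$. So $\lambda E_0+(1-\lambda)E_1$ has measure at least $\Phi(-\lambda u_0-(1-\lambda)u_1)$. On this set $\log M_r\ge\lambda g_r(u_0)+(1-\lambda)g_r(u_1)$.

Let $u(r)$ be the unique maximizer of $g_r(u)-u^2/2$. By concavity,
$$g_r(u)-u^2/2\le g_r(u(r))-u(r)^2/2-(u-u(r))^2/2.$$
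Exponentiate, integrate over $u$, and use $Ee^{g_r(\xi)}=1$. This gives
$$g_r(u(r))\ge u(r)^2/2. \tag{5}$$

We now choose $r$ so that $u(r)=a$. For each $z$, $M_r(z)$ is continuous in $r$. Quantile functions converge at continuity points of the limit, so $g_r(u)$ is continuous in $r$ for every $u$. Pointwise convergence of finite concave functions is locally uniform, and hence $u(r)$ is continuous. Since $g_0=0$, we have $u(0)=0$.

As $r\uparrow1$, $M_r(z)\to0$ for $z$ outside the closure of $A'$. That closure has measure $\gamma(A')<\Phi(-a)$, so $g_r(a)\to-\infty$. But $g_r(u(r))\ge0$ by (5), so $u(r)>a$ for $r$ near one. Thus $u(r)=a$ for some $r$.

For this $r$ take $E=\{M_r\ge e^{a^2/2}\}$. By (5), $\gamma(E)\ge\Phi(-a)$. Also
$$M_r(0)\le L(V)/\ell(v,s)<e^{\delta/2},$$
so $0\notin E$. For $z\in E$,
$$L(V+\mathbb Rz)\ge\ell(v,s)M_r(z)\ge e^{(a^2-\delta)/2}L(V).$$
This proves (4).

For general $m$, condition on $Z_1,\dots,Z_{m-1}$ and apply the case $m=1$ to the enlarged space. Conditionally, $\Lambda_m$ is stochastically at least $\min(\Lambda_{m-1}+\chi_1^2,D)$, with an independent $\chi_1^2$. This is trivially true if $\Lambda_{m-1}=D$. The expression is non-decreasing in $\Lambda_{m-1}$, so by induction $\Lambda_m$ is stochastically at least $\min(\chi^2_m,D)$. ∎

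The theorem also applies to the classical test. Suppose the rows of the design are independent $N(0,\Sigma)$ vectors with $\Sigma$ non-singular. Suppose the response is independent of $m$ tested columns given the others, and $L(V)<\infty$ almost surely. Conditionally, and modulo $V$, the tested columns are an invertible linear transformation of $m$ Gaussian covariates. The test with nominal level $\alpha$ and critical value $t_\alpha$ therefore rejects with probability at least $\alpha P(D\ge t_\alpha)$, in every dimension and at every sample size.

### 2.2 The size of the excess

Let $F:\mathbb R^n\to\mathbb R$ be convex with $F(z)-\|z\|^2/2$ concave, so that $\nabla F$ exists and is 1-Lipschitz. In the applications $F(z)$ is the minimized loss when the offset $z$ is added to the linear predictor. Put
$$\psi=-\nabla F(0),\qquad J=\|\psi\|^2,\qquad B(z)=F(z)-F(0)+\psi\cdot z,$$
$$\Lambda=2\bigl(F(0)-\inf_{b\in\mathbb R}F(bZ)\bigr),\qquad \nu(b)=\sqrt{2EB(bZ)}/b\quad(b>0).$$
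The number $\nu(b)^2$ plays the part of the residual degrees of freedom. The following lemma, proved in the appendix, shows that it controls the tail of $\Lambda$.

**Lemma 2.2.** *Let $J>0$, $N\ge3$, $K\ge0$ and $t>0$, and suppose that*
$$\varepsilon=\bigl(1+K\sqrt{J/N}\bigr)\frac{(t+\log N)^{3/2}}{\sqrt N}\le c.$$

*(a) If $\nu(b)\ge\sqrt N(1-Kb)$ for all $b>0$, then $P(N\Lambda/J\ge t)\le(1+C\varepsilon)Q(t)$.*

*(b) If $\nu(b)\le\sqrt N(1+Kb)$ for all $b>0$ with $Kb\le1$, then $P(N\Lambda/J\ge t)\ge(1-C\varepsilon)Q(t)$.*

Return to Section 2.1 and use the parametrization of Olsen (1978). For $\theta=(v,\kappa)\in V\times(0,\infty)$ put
$$G(\theta,z)=-\log\ell\bigl((v+z)/\kappa,\ 1/\kappa\bigr),\qquad F(z)=\inf_\theta G(\theta,z).$$
If the affine hull of $A$ is $a_0+U$, where $U$ is a subspace of codimension $n_0$, then
$$e^{-G(\theta,z)}=\kappa^{n_0}\int_U\mathbf 1\{u\in\kappa(A-a_0)\}\,\varphi(\kappa a_0+u-v-z)\,du.$$
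By Prékopa's theorem $G$ is jointly convex. Also $e^{-G+\|z\|^2/2}$ is a Laplace transform in $z$, so $G-\|z\|^2/2$ is concave in $z$. Both properties pass to $F$. It is finite because it is convex, nowhere $+\infty$, and $F(0)=-\log L(V)$ is finite. The two definitions of $\Lambda$ agree.

If the likelihood is maximized at $(\hat v,\hat s)$, then $\psi$ is the vector of generalized residuals. That is, it is the conditional mean of $(Y-\hat v)/\hat s$ given $Y\in A$, where $Y\sim N(\hat v,\hat s^2\mathrm{Id})$. For least squares $J=n$.

**Theorem 2.3.** *In the setting of Section 2.1, for every real $b$,*
$$1\le E\,e^{F(0)-F(bZ)}\le(1+b^2)^{(k+1)/2}. \tag{6}$$
*Moreover, let $N=J-k-1\ge3$, $t>0$ and $\varepsilon=JN^{-3/2}(t+\log N)^{3/2}\le c$. Then*
$$P\Bigl(\frac{J-k-1}{J}\,\Lambda\ge t\Bigr)\le(1+C\varepsilon)\,Q(t). \tag{7}$$

*Proof.* Write $\sigma=\sqrt{1+b^2}$. By (3), $Ee^{-G(\sigma\theta,bZ)}=e^{-G(\theta,0)}$, which gives the first inequality in (6). The second is the case $x=0$ of
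$$E\,e^{-F(\sigma x+bZ)}\le\sigma^{k+1}e^{-F(x)},\qquad x\in\mathbb R^n, \tag{8}$$
which we now prove.

Multiplying $(\theta,z)$ by a positive constant leaves the mean $(v+z)/\kappa$ unchanged and divides the scale by that constant. The heat equation $\partial_s\ell=s\Delta_x\ell$ therefore becomes
$$\Delta_zG=\|\nabla_zG\|^2-z\cdot\nabla_zG-\theta\cdot\nabla_\theta G. \tag{9}$$

Let $R(\theta)=\|\theta\|^2/2-\log\kappa$, which is positive. For $\delta>0$ put
$$F_\delta(z)=\min_\theta\{G(\theta,z)+\delta R(\theta)\}.$$
The minimizer exists and is unique, and it is smooth in $z$ by the implicit function theorem. At the minimizer $\nabla F_\delta=\nabla_zG$, and
$$-\theta\cdot\nabla_\theta G=\delta(\|\theta\|^2-1)\ge-\delta.$$
The Hessian of $F_\delta$ is $G_{zz}-\Gamma$, where
$$\Gamma=G_{z\theta}(G_{\theta\theta}+\delta R_{\theta\theta})^{-1}G_{\theta z}.$$
Joint convexity gives $0\preceq\Gamma\preceq G_{zz}$, and we know that $G_{zz}\preceq\mathrm{Id}$. As $\Gamma$ has rank at most $k+1$, its trace is at most $k+1$. By (9), $f=e^{-F_\delta}$ satisfies
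$$\Delta f+z\cdot\nabla f=\bigl(\|\nabla F_\delta\|^2-\Delta F_\delta-z\cdot\nabla F_\delta\bigr)f\le(k+1+\delta)f.$$

Let $X_u$ be the diffusion with generator $\Delta+z\cdot\nabla$ started at $x$. Its law is $N(e^ux,(e^{2u}-1)\mathrm{Id})$. By Itô's formula $e^{-(k+1+\delta)u}f(X_u)$ is a non-negative local supermartingale, hence a supermartingale. Take $e^u=\sigma$ and let $\delta\downarrow0$. Since $F_\delta\downarrow F$, monotone convergence gives (8).

For (7), let $b>0$ and $h=\sigma x/b$. By a Gaussian shift and Jensen's inequality, the left side of (8) is
$$E\,e^{-F(bZ)+h\cdot Z-\|h\|^2/2}\ge e^{-EF(bZ)-\|h\|^2/2}.$$
On the right side use $F(x)\ge F(0)-\psi\cdot x$. The choice $x=-b^2\psi/\sigma^2$ then yields
$$EB(bZ)=EF(bZ)-F(0)\ge\frac{b^2J}{2(1+b^2)}-\frac{k+1}2\log(1+b^2).$$
Hence $\nu(b)^2\ge N-Jb^2$, and so $\nu(b)\ge\sqrt N-b\sqrt J$. Apply Lemma 2.2(a) with $K=\sqrt{J/N}$. ∎

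The factor $(J-k-1)/J$ cannot be improved asymptotically. For least squares the statistic in (7) is $N\log(1+T^2/N)$, where $T$ has Student's distribution with $N=n-k-1$ degrees of freedom, and this tends to $\chi_1^2$. Least squares is thus the worst case, with $J$ as the effective sample size.

### 2.3 $M$-regression and logistic regression

Let $\rho_1,\dots,\rho_n$ be convex functions with 1-Lipschitz derivatives. Suppose that $\sum_i\rho_i(v_i)$ attains its minimum over $V$ at $\hat v$, and put
$$F(z)=\inf_{v\in V}\sum_i\rho_i(v_i+z_i).$$
This function has the properties required in Lemma 2.2. Here $\psi_i=-\rho_i'(\hat v_i)$, and $\psi$ is orthogonal to $V$. Consequently
$$B(z)=\inf_{v\in V}\sum_i\beta_i(v_i+z_i),\qquad \beta_i(d)=\rho_i(\hat v_i+d)-\rho_i(\hat v_i)+\psi_id. \tag{10}$$

Call the losses *smooth* if they are $C^3$ with $0<\rho_i''\le1$ and $|\rho_i'''|\le M\rho_i''$. The last condition is that of Bach (2010). Four times the negative logistic log-likelihood is smooth with $M=1$, and $\sqrt{1+(y_i-u)^2}$ is smooth with $M=3/2$.

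For smooth losses let $w_i=\rho_i''(\hat v_i)$, and let $h_i$ be the leverages of weighted least squares on $V$ with these weights. Put
$$I=\sum_iw_i,\qquad N_0=\sum_iw_i(1-h_i),\qquad n_\tau=\#\{i:w_i<\tau\}.$$
For Huber's loss with tuning constant $\omega$, residuals $r_i$ and $0<\delta<\omega$, put
$$I_-=\#\{i:|r_i|\le\omega-\delta\},\qquad I_+=\#\{i:|r_i|<\omega+\delta\}.$$

**Theorem 2.4.** *Define $N_-$, $N_+$ and $K$ by any row of the table whose conditions hold.*

| | Conditions | $N_-$ | $N_+$ | $K$ |
|---|---|---|---|---|
| (i) | smooth, $k\le I/2$ | $I-k$ | $I$ | $M$ |
| (ii) | smooth, $0<\tau\le1$, $n_\tau\le N_0/2$ | $N_0-n_\tau$ | $N_0+n_\tau$ | $M/\sqrt\tau$ |
| (iii) | Huber, $k\le I_-/2$ | $I_--k$ | $I_+$ | $\delta^{-1}\sqrt{n/I_-}$ |

*Suppose that $J>0$, $N_-\ge3$, $t>0$ and*
$$\varepsilon=\bigl(1+K\sqrt{J/N_-}\bigr)\frac{(t+\log N_+)^{3/2}}{\sqrt{N_-}}\le c.$$
*Then*
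$$P(N_-\Lambda/J\ge t)\le(1+C\varepsilon)Q(t),\qquad P(N_+\Lambda/J\ge t)\ge(1-C\varepsilon)Q(t).$$

*Proof.* We verify the hypotheses of Lemma 2.2, with $K$ multiplied by an absolute constant.

Suppose the losses are smooth. The minimizer $\hat v$ is unique, so the loss has no direction of recession in $V$. The infimum defining $F(z)$ is therefore always attained. Let $w(z)$ be the vector of second derivatives at that fit. By the implicit function theorem $\nabla^2F(z)=H(w(z))$, where $H(w)$ is the matrix of the quadratic form
$$x\mapsto\min_{v\in V}\sum_iw_i(x_i-v_i)^2.$$
In particular $\operatorname{tr}H(w(0))=N_0$.

We first show that the weights are stable. Let $u(d)=\rho_i''(\hat v_i+d)^{1/2}$. For $d\ge0$ we have $|u'|\le Mu/2$ and $|u^2-u(0)^2|\le M\beta_i'$. Hence
$$\bigl((u-u(0))^2\bigr)'\le M|u-u(0)|\,u\le M|u^2-u(0)^2|\le M^2\beta_i'.$$
Negative $d$ is symmetric. Integrating and using (10), with square roots taken coordinatewise,
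$$\bigl\|\sqrt{w(z)}-\sqrt{w(0)}\bigr\|\le M\sqrt{B(z)}. \tag{11}$$

Next, Gaussian integration by parts gives $EB(bZ)=\int_0^bs\,E\Delta F(sZ)\,ds$. So $\nu(b)^2$ is an average of $E\Delta F(sZ)$ over $s\le b$, and $EB(sZ)\le b^2\nu(b)^2$ for these $s$. By Minkowski's inequality, the pointwise bound $\sqrt{\Delta F}\ge\sqrt N-K\sqrt B$ gives $\nu\ge\sqrt N-Kb\nu$, and similarly for upper bounds. Thus
$$\begin{aligned}\sqrt{\Delta F}\ge\sqrt N-K\sqrt B\ &\Longrightarrow\ \nu(b)\ge\sqrt N(1-Kb),\\ \sqrt{\Delta F}\le\sqrt N+K\sqrt B\ &\Longrightarrow\ \nu(b)\le\sqrt N(1+2Kb)\quad\text{if }2Kb\le1.\end{aligned} \tag{12}$$
We also use that, for $x,y\ge0$ and $0\le r\le N/2$,
$$\sqrt{x+r}\ge\sqrt N-y\ \Longrightarrow\ \sqrt x\ge\sqrt{N-r}-3y. \tag{13}$$
This follows from $x\ge N-r-2y\sqrt N$.

(i) The leverages sum to $k$ and the weights are at most one, so
$$\sum_iw_i(z)-k\le\Delta F(z)\le\sum_iw_i(z).$$
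By (11), $\sqrt{\Delta F+k}\ge\sqrt I-M\sqrt B$ and $\sqrt{\Delta F}\le\sqrt I+M\sqrt B$. Apply (13) and (12).

(ii) With $W=\operatorname{diag}(w)$,
$$\sqrt{\operatorname{tr}H(w)}=\min_\Pi\|W^{1/2}(\mathrm{Id}-\Pi)\|_{\mathrm F},$$
where the norm is the Frobenius norm and $\Pi$ ranges over the linear maps into $V$. At the minimizer, $W^{1/2}(\mathrm{Id}-\Pi)$ is an orthogonal projection times $W^{1/2}$, so it has operator norm at most one. Row $i$ of $\mathrm{Id}-\Pi$ therefore has length at most $w_i^{-1/2}$. Using the minimizer for each of two weight vectors as a competitor for the other gives, for $w,w'\in[\tau/4,1]^n$,
$$\bigl|\sqrt{\operatorname{tr}H(w)}-\sqrt{\operatorname{tr}H(w')}\bigr|\le2\tau^{-1/2}\|\sqrt w-\sqrt{w'}\|. \tag{14}$$

For general weights put $\bar w_i=\max(w_i,\tau/4)$. Then $0\preceq H(\bar w)-H(w)\preceq\mathrm{Id}$. The two forms agree at every $x$ whose $w$-weighted residual vanishes in the altered coordinates. Their difference thus has rank at most the number of those coordinates, and
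$$0\le\operatorname{tr}H(\bar w)-\operatorname{tr}H(w)\le\#\{i:w_i<\tau/4\}. \tag{15}$$

Put $y=2M\sqrt{B(z)/\tau}$. By (11), at most $n_\tau+y^2$ of the $w_i(z)$ are below $\tau/4$. Apply (14) to $\bar w(z)$ and $\bar w(0)$; its right side is at most $y$. With (15) this gives
$$\sqrt{\Delta F}\le\sqrt{N_0+n_\tau}+y,\qquad \sqrt{\Delta F+n_\tau}\ge\sqrt{N_0}-2y.$$
Again apply (13) and (12).

(iii) For the observations counted by $I_-$, comparison of derivatives gives
$$\beta_i(d)\ge\delta\sqrt{\delta^2+d^2}-\delta^2.$$
The other $\beta_i$ are non-negative. The minorant is a smooth loss with $M=3/(2\delta)$, minimum at zero and second derivative one there. By (10) and the bound on $\nu$ proved in (i), which did not use $J>0$,
$$\nu(b)\ge\sqrt{I_--k}\,\bigl(1-9b/(2\delta)\bigr).$$

For the upper bound take $v=0$ in (10). Always $\beta_i(d)\le d^2/2$. For observations not counted by $I_+$,
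$$\beta_i(d)\le(|d|-\delta)_+^2/2\le d^4/(32\delta^2).$$
Hence $\nu(b)^2\le I_++nb^2/\delta^2$, and so $\nu(b)\le\sqrt{I_+}(1+Kb)$. ∎

Davies' approximation refers $I\Lambda/J$ to $\chi_1^2$, where for Huber's loss $I$ is the number of residuals inside the tuning constant. Cases (i) and (iii) justify it whenever $\varepsilon$ and $(1+t)(N_+/N_--1)$ are small. Both can be calculated from the current fit.

## 3 Wilks' theorem and the stopping rule

### 3.1 Probit regression: $k+1=o(D)$

**Theorem 3.1.** *Consider probit regression with any binary response and any design for which $D\ge3$. If $t>0$ and*
$$\varepsilon=\frac{(k+1)(1+t)}D+\frac{(t+\log D)^{3/2}}{\sqrt D}\le c,$$
*then*
$$1\le\frac{P(\Lambda\ge t)}{Q(t)}\le1+C\varepsilon.$$
*For fixed $m$, $\Lambda_m$ tends in law to $\chi_m^2$ along every sequence of data sets with $(k+1)/D\to0$.*

*Proof.* The lower bound is Theorem 2.1. For the upper bound we show that $c_1D\le J\le D$ for an absolute $c_1>0$. Since $0\le F(\psi)\le F(0)-J/2$, we have $J\le D$.

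By reflecting coordinates we may assume all $y_i=1$. Put $\rho=-\log\Phi$ and $\lambda=\varphi/\Phi$, so that $\rho''(u)=\lambda(u)^2+u\lambda(u)>0$. The function $\lambda(u)^2+u\lambda(u)/2$ is therefore positive. Its ratio to $\rho(u)$ tends to $1$ as $u\to-\infty$ and to $\infty$ as $u\to\infty$. So for some $c_1>0$,
$$\lambda(u)^2+u\lambda(u)/2\ge2c_1\rho(u)\quad\text{for all }u. \tag{16}$$

Now put $F_\delta(z)=\min_{v\in V}\{\sum_i\rho(v_i+z_i)+\delta\|v\|^2/2\}$, and let $v^\delta$ be the minimizer at $z=0$. As $\delta\downarrow0$ the convex functions $F_\delta$ converge to the differentiable function $F$. Hence $\lambda(v^\delta)=-\nabla F_\delta(0)\to\psi$. The score equation gives
$$\sum_iv_i^\delta\lambda(v_i^\delta)=\delta\|v^\delta\|^2\le2(F_\delta(0)-F(0))\to0.$$
Summing (16) over the $v_i^\delta$ and passing to the limit proves $J\ge c_1D$.

For small enough $c$ we therefore have $N=J-k-1\ge\max(3,J/2)$. Applying (7) at the level $tN/J$ gives $P(\Lambda\ge t)\le(1+C\varepsilon)Q(tN/J)$. By (18) in the appendix,
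$$Q(tN/J)\le Q(t)\exp\bigl(C(1+t)(k+1)/J\bigr).$$
This proves the upper bound.

For the last assertion add the covariates one at a time. By induction, each step reduces $D$ by $O_P(1)$, and the conditional law of the next increment tends to $\chi_1^2$ in probability. ∎

Let $p_\chi$ be (1) with $Q(t)$ in place of $P(\Lambda\ge t)$. The function $x\mapsto1-(1-x)^q$ is increasing, concave and zero at zero. So, under the conditions of the theorem,
$$p_\chi\le p\le(1+C\varepsilon)p_\chi\qquad\text{for every }q.$$
The critical value at which $p_\chi=\alpha$ is at most $2\log(q/\alpha)$. For fixed $\alpha$ and $q\ge2$, the exact $p$-value at this critical value therefore tends to $\alpha$ whenever $(k+1)\log q+(\log q)^3=o(D)$.

### 3.2 Logistic regression: $k$ proportional to $n$

**Theorem 3.2.** *Consider any sequence of designs and responses $y_i\in\{0,1\}$ for which the logistic maximum likelihood fit exists, with fitted probabilities $\hat p_i$. Suppose that $\limsup k/n<1$ and that the empirical distributions of the fitted logits are tight. Then the likelihood ratio statistic of a Gaussian covariate satisfies*
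$$\frac{\sum_i\hat p_i(1-\hat p_i)(1-h_i)}{\sum_i(y_i-\hat p_i)^2}\,\Lambda\ \longrightarrow\ \chi_1^2\quad\text{in law.}$$

*Proof.* The left side is $N_0\Lambda/J$, which is unchanged when the loss is multiplied by four. We have $N_0\ge\tau(n-k-n_\tau)$. Taking $\tau$ small and fixed, tightness gives $\liminf N_0/n>0$.

Now take $\tau=n^{-1/2}$, so that $n_\tau=o(n)$. Since $0<J\le16n$, Theorem 2.4(ii) applies for each fixed $t$, with $N_\pm/N_0\to1$ and $\varepsilon=O(n^{-1/4}(\log n)^{3/2})$. ∎

The correction to Davies' formula is the factor $1-h_i$. The trace $N_0$ appears for random designs in El Karoui (2018), Sur, Chen and Candès (2019) and Bellec (2022), who uses it as an observable adjustment. Here only the added column is random.

### 3.3 The choice of link

**Theorem 3.3.** *Let $\Psi$ be a symmetric $C^2$ distribution function with positive density, and suppose that $\rho=-\log\Psi$ has a positive bounded second derivative. If (2) with $m=1$ holds for all binary data under the link $\Psi$, then $\Psi$ is normal.*

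*Proof.* Put $\lambda=\Psi'/\Psi$ and $g=-\Psi''/\Psi'$. Then $g$ is odd and $\rho''=\lambda^2+g\lambda$. If $g(u)/u$ is constant for $u>0$, then $\Psi$ is normal. Otherwise choose $u,u'>0$ with $g(u)/u>g(u')/u'$, and define $\pi\in(0,1)$ by
$$\pi u\lambda(u)=(1-\pi)u'\lambda(-u').$$

Take a single covariate and no intercept. Let $(y_i,x_i)=(1,u)$ for $\lfloor\pi n\rfloor$ observations and $(y_i,x_i)=(-1,u')$ for the rest. The fitted coefficient $\hat\beta$ tends to one. Put $m_i=\hat\beta y_ix_i$, $I=\sum_i\rho''(m_i)$ and $J=\sum_i\lambda(m_i)^2$. Then
$$(I-J)/n\to\pi u\lambda(u)\bigl(g(u)/u-g(u')/u'\bigr)>0.$$

For fixed $(a,b)$, replacing $m_i$ by $m_i+(am_i+by_iZ_i)/\sqrt n$ changes the loss by
$$-\frac b{\sqrt n}\sum_i\lambda(m_i)y_iZ_i+\frac{a^2\sum_i\rho''(m_i)m_i^2+b^2I}{2n}+o_P(1).$$
This follows from Taylor's theorem, the score equation and the law of large numbers. By convexity the minimum converges too (Hjort and Pollard, 1993). So $\Lambda$ tends in law to $(\lim J/I)\chi_1^2$, with $\lim J/I<1$. As $D\to\infty$, (2) fails for large $n$. ∎

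In particular (2) is false for logistic regression. For the probit link $g(u)=u$, and the score equation gives $I=J$ whenever the fit exists. The correction factor $I/J$ is then identically one.

## 4 Appendix

**Proof of Lemma 2.2.** Replace $F(z)$ by $\lambda^2F(z/\lambda)$ with $\lambda^2=N/J$. This multiplies $J$ and $\Lambda$ by $\lambda^2$ and divides $K$ by $\lambda$. We may therefore assume $J=N$. After replacing $K$ by $K+1$ we may also assume
$$K\ge1,\qquad \varepsilon=K(t+\log N)^{3/2}/\sqrt N.$$
Put $a=\sqrt t$ and $\eta=a/\sqrt N$, and note that $K(1+a)^2\eta\le2\varepsilon$.

Define
$$T(z)=\inf_{b>0}\frac{a^2/2+B(bz)}b.$$
Since $B$ is convex, $T$ is convex and positively homogeneous. From $0\le B(z)\le\|z\|^2/2$ we get $0\le T(z)\le a\|z\|$. Hence $T$ is $a$-Lipschitz.

Now $\Lambda=2\sup_b\{b\psi\cdot Z-B(bZ)\}$. So $\Lambda>t$ exactly when $\psi\cdot Z>T(Z)$ or $-\psi\cdot Z>T(-Z)$. These two events are disjoint and have equal probability.

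Put $e=\psi/\sqrt N$, $\xi=e\cdot Z$ and $S=T(Z-\xi e)/\sqrt N$. Then $S$ is non-negative, independent of $\xi$ and $\eta$-Lipschitz in $Z$. Moreover $|T(Z)/\sqrt N-S|\le\eta|\xi|$. Therefore
$$2E\,\Phi\Bigl(-\frac S{1-\eta}\Bigr)\le P(\Lambda>t)\le2E\,\Phi\Bigl(-\frac S{1+\eta}\Bigr),\qquad \Bigl|ES-\frac{ET(Z)}{\sqrt N}\Bigr|\le\eta. \tag{17}$$
We shall use the tangent inequality for the concave function $\log\Phi$. For $x\ge0$ and all $u$,
$$\Phi(-u)\le\Phi(-x)e^{\lambda_x(x-u)},\qquad 0<\lambda_x=\varphi(x)/\Phi(-x)\le1+x. \tag{18}$$

*Part (b).* Taking $b=\eta$ in the definition of $T$ gives
$$ET(Z)\le\frac{a^2+\eta^2\nu(\eta)^2}{2\eta}\le a\sqrt N(1+2K\eta).$$
Hence $ES/(1-\eta)\le x$, where $x=a+CK(1+a)\eta$. The function $\Phi(-u)$ is convex for $u\ge0$. So (17), Jensen's inequality and (18) give
$$P(\Lambda>t)\ge2\Phi(-x)\ge2\Phi(-a)e^{-(1+x)(x-a)}\ge(1-C\varepsilon)Q(t).$$

*Part (a).* We need a lower bound for $ET(Z)$. From
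$$0\le B(z-\nabla B(z))\le B(z)-\|\nabla B(z)\|^2/2$$
it follows that $\sqrt{2B}$ is 1-Lipschitz. Thus $U_b=\sqrt{2B(bZ)}/b$ is 1-Lipschitz in $Z$. Since $EU_b^2=\nu(b)^2$ and $\operatorname{Var}U_b\le1$, we have $EU_b\ge\nu(b)-1$.

Put $r=\sqrt N-4Ka$. For small $c$ we have $r\ge\max(1,\sqrt N/2)$. Let
$$b_j=\frac{2a}r\,(1+1/r)^{-j},\qquad 0\le j\le\lceil2r\rceil.$$
Every $b_j$ is at most $4\eta$, so $\nu(b_j)\ge r$. The last $b_j$ is at most $b_0/4$. Put $Y=\max_j(r-U_{b_j})_+$. By Gaussian concentration,
$$EY\le1+\sqrt{2\log(2r+3)}\le C\sqrt{\log N}.$$

We bound the expression defining $T(Z)$ in three ranges of $b$, using that $B(bZ)/b$ is non-decreasing.

* If $b\le b_0/4$, it is at least $a^2/(2b)\ge ar$.
* If $b\ge b_0$, it is at least $B(b_0Z)/b_0=aU_{b_0}^2/r\ge a(r-2Y)$.
* If $b_j\le b\le b_{j-1}$, it equals $(a^2+b^2U_b^2)/(2b)$ and so is at least $aU_b$. Here $U_b\ge U_{b_j}\sqrt{b_j/b}\ge r-Y-1$.

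Thus $T(Z)\ge a(r-2Y-1)$. With the second part of (17) this gives
$$a-\frac{ES}{1+\eta}\le C\eta\bigl(Ka+\sqrt{\log N}\bigr).$$
Apply (18) with $x=a$ and $u=S/(1+\eta)$, and use the exponential moment bound for $S$. By (17),
$$P(\Lambda>t)\le Q(t)\exp\Bigl(C(1+a)\eta\bigl(Ka+\sqrt{\log N}\bigr)+(1+a)^2\eta^2/2\Bigr)\le(1+C\varepsilon)Q(t).$$
Applying this at levels increasing to $t$ gives the same bound for $P(\Lambda\ge t)$. ∎
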